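# Merging the Classes of a Bayesian Network Classifier and its Cost in Treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

A contrastive explanation for a target class tells us which observations would have to change for a classifier to predict that class. It becomes an ordinary contrastive explanation once all other classes are merged into one. Van ter Beek left open whether this merge can be carried out within a Bayesian network. We show that it can, in polynomial time, and we determine its worst-case cost in treewidth.

Consider networks of description length $L$ and treewidth at most $w$ that are binary except for a three-valued hypothesis node, and that may have hidden nodes. For large $L$, and for $w$ between $7$ and a small constant times $\log L$, a binary network that makes exactly the merged decisions needs treewidth $\Theta(2^w\log L)$ in the worst case. There are also singly connected classifiers with at most four states per node that cannot be merged with bounded treewidth and a bounded number of states. The lower bounds are unconditional. They allow the new network any graph, any number of hidden nodes and arbitrary real probabilities.

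## Chapter 1. Introduction

A user who questions the output of a classifier often has another class in mind. A doctor may ask, for example, which findings would have led to the diagnosis she expected. Koopman and Renooij [9] study explanations of this kind for Bayesian networks.

The thesis of van ter Beek [17] studies contrastive explanations that lead to *any* other class. Its Section 5.1 observes that a target class $a$ can be handled by merging all remaining classes. This is easy for an algorithm that treats the classifier as a black box. The constraint propagation algorithm of the thesis, however, reads the probability tables and requires a binary hypothesis node. It therefore needs the merged classifier to be a Bayesian network again. The thesis leaves open whether this is possible.

A threshold on the probability of $a$ does not work. The first class is predicted for the posterior $(0.45,0.35,0.20)$ and not for $(0.45,0.50,0.05)$. The new network has to compute a conjunction of comparisons using a single comparison.

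We show that a suitable network of polynomial size always exists, but that a simple structure cannot be preserved. Suppose that join tree propagation in the original network uses messages of length $K$, and that the network takes $L$ bits to describe. Then messages of length $L^{O(K)}$ suffice after merging. Messages of length $L^{\Omega(K)}$ can be necessary, for every $K$ from $4$ up to a small power of $L$. The hard examples are upside-down trees, the simplest graphs treated in [17], although their hidden nodes are not binary.

Chapter 2 discusses earlier work and Chapter 3 fixes the notation. Chapter 4 defines the problem and proves the upper bounds. Chapter 5 proves a theorem about products of rotations, from which Chapter 6 derives the lower bounds.

## Chapter 2. Existing work

### 2.1 Bayesian network classifiers

Zhang and Darwiche [19] explain multi-class Bayesian network classifiers by compiling each class into a logical circuit. We ask for a representation that is itself a Bayesian network. Nakamura et al. [12] bound the dimension of the inner product spaces that represent two-class network classifiers. Lapiņš [10] showed that the languages of probabilistic automata are not closed under intersection. That result concerns one automaton for all input lengths, whereas a network may use different tables at every node and need not be a chain.

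### 2.2 Conjunctions of comparisons

Beigel, Reingold and Spielman [2] proved that PP is closed under intersection, building on the rational approximation of Newman [13]. Our upper bounds adapt their polynomial. Minsky and Papert [11] and Sherstov [15] showed that the intersection of two halfspaces needs polynomials of high degree.

The *sign-rank* of a sign matrix is the least rank of a real matrix with those signs. Bun, Mande and Thaler [4] showed that a conjunction can increase it quasi-polynomially. Bun and Juvekar [3] recently showed that the increase can be exponential, using matrices of halfspaces. This is the closest earlier result.

For a network, a sign-rank bound controls one prescribed split of the evidence. Moreover, a bound that is exponential in the original message length $K$ is still a constant when $K$ is constant. Our lower bound holds for every join tree, grows polynomially with $L$ already for $K=4$, and has the optimal form $L^{\Theta(K)}$. Its proof does not use [3].

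### 2.3 Techniques

We use the normalisation of Forster [6], in a weighted form that goes back to Barthe [1]. Razborov and Sherstov [14] combined it with lower bounds for polynomials. We apply it to many groups of evidence at once. The decay of large representations under products is the mechanism behind the quasirandom groups of Gowers [7]. Hosseini, Lovett and Yaroslavtsev [8] also use many parties to force Fourier structure, in the setting of bounded error. Our encoding of matrices in probability tables follows Turakainen [16].

## Chapter 3. Notation

| Symbol | Meaning |
|---|---|
| $\mathcal B$, $V_h$ | A Bayesian network classifier and its hypothesis node. |
| $\boldsymbol E$, $\boldsymbol e$ | The evidence nodes, and an assignment to all of them. |
| $L$ | The description length in bits of a network with rational conditional probability tables (CPTs). |
| $TW$ | The treewidth of the moralised graph. |
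| $\mathrm{mw}(\mathcal B)$ | The message width, defined below. |
| $SO(k)$ | The group of rotations of $\mathbb R^k$, with its uniform (Haar) probability measure. |
| $x_-$ | $\max(-x,0)$. |

Logarithms have base 2. As in [17], the set of evidence nodes is fixed. Nodes outside $\boldsymbol E\cup\{V_h\}$ are **hidden**. In an **upside-down tree**, $V_h$ has no children, every other node has exactly one child, and evidence nodes have no parents.

**Definition 3.0.1. Message width.** A **join tree** is a rooted tree decomposition of the moralised graph such that:

- every node has at most two children;
- the root bag contains $V_h$;
- every evidence node $E$ has a designated leaf with bag $\{E\}$.

The **separator** of a node is the intersection of its bag with that of its parent. The separator of the root is $\{V_h\}$. The **width** of the join tree is the largest number of joint states of a separator. The message width $\mathrm{mw}(\mathcal B)$ is the smallest width of a join tree.

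Any tree decomposition becomes a join tree by duplicating bags and attaching leaves. If every node has at most $S$ states, we thus have
$$\mathrm{mw}(\mathcal B)\le S^{TW+1}.\tag{3.1}$$
An upside-down tree with at most two parents per node has $\mathrm{mw}(\mathcal B)\le S$, since each node together with its parents can serve as a bag.

We recall how messages are computed. Assign each CPT to a bag that contains its variables. Assign the indicator of the observed value of each evidence node to its designated leaf. The **message** of a node $u$ is the product of the factors in its subtree, summed over the variables of that subtree outside the separator of $u$. At an inner node, the message is a multilinear function of the messages of the children, with non-negative coefficients that do not depend on $\boldsymbol e$. The message of the root is the vector $(\Pr(h,\boldsymbol e))_h$, indexed by the classes.

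## Chapter 4. Merging classes

### 4.1 Defining the problem

Class $a$ **wins** at $\boldsymbol e$ if $\Pr(a,\boldsymbol e)>\Pr(b,\boldsymbol e)$ for all $b\ne a$. It **loses** if $\Pr(a,\boldsymbol e)<\Pr(b,\boldsymbol e)$ for some $b$.

**Definition 4.1.1. Merger**

**Instance $\langle\mathcal B,a\rangle$:** A classifier $\mathcal B$ and one of its classes $a$.

**Merger:** A classifier $\mathcal B'$ with the same evidence nodes, a binary hypothesis node and a threshold $\theta$. Whenever $\Pr(\boldsymbol e)>0$, we require that $\Pr'(\boldsymbol e)>0$, and that $\Pr'(\text{True}\mid\boldsymbol e)$ is larger than $\theta$ if $a$ wins and smaller than $\theta$ if $a$ loses.

The definition prescribes no class for a tie, so our lower bounds hold for every way of breaking ties.

### 4.2 Upper bounds

**Theorem 1.** Let $\mathcal B$ have rational CPTs, description length $L$ and message width at most $K$, and let $a$ be a class.

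1. A merger can be computed in time polynomial in $L$.
2. There is a merger that is an upside-down tree of message width $L^{O(K)}$.
3. If $V_h$ has three states, all other nodes are binary and $TW\le w$, then there is a merger with only binary nodes and treewidth $O(2^w\log L)$.

These mergers use $\theta=1/2$. Those in parts 2 and 3 need not have polynomial size.

*Proof.* Let $C\ge2$ be the number of classes and write $y_h=\Pr(h,\boldsymbol e)$. We use two lemmas.

**Lemma 1.1.** There is a homogeneous polynomial $\Psi(y)$ of degree $\Delta=2C(C-1)(L+1)$ such that, whenever $\Pr(\boldsymbol e)>0$, we have $\Psi(y)>0$ if $a$ wins and $\Psi(y)<0$ otherwise. It is a signed sum of $C+1$ products of $\Delta$ linear forms, whose coefficients are integers of absolute value at most $2^{L+2}$.

*Proof.* Let $Q\le2^L$ be the product of the denominators of all CPT entries, so every $Qy_h$ is an integer. Put $z=\sum_h y_h\in(0,1]$. For $b\neq a$ define
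$$x_b=2Q(y_a-y_b)-z,\qquad p_b^\pm=\prod_{i=0}^{L}(2^iz\pm x_b)^{2C}\ge0,$$
and let
$$\Psi=\prod_{b\ne a}p_b^+-\sum_{b\ne a}p_b^-\prod_{b'\notin\{a,b\}}p_{b'}^+-z^\Delta .$$

If $a$ wins, then $z\le x_b\le2^{L+1}z$ for all $b$. Each ratio $|2^iz-x_b|/(2^iz+x_b)$ is at most 1, and it is at most $1/3$ when $2^iz\le x_b\le2^{i+1}z$. Hence $p_b^-\le9^{-C}p_b^+$, and $\Psi\ge\frac12(2z)^\Delta-z^\Delta>0$.

Otherwise $x_b<0$ for some $b$. Then $p_b^-\ge p_b^+$, so $\Psi\le-z^\Delta<0$. ■

**Lemma 1.2.** Let every node $u$ of a join tree carry a non-negative vector $q_u(\boldsymbol e)$ of length at most $K'$. Suppose that $q_u$ depends only on $E$ at the designated leaf of $E$, is constant at other leaves, and is a fixed multilinear function of the children's vectors with non-negative coefficients at inner nodes. Then for every linear form $\Lambda$ there is an upside-down tree in which $\Pr'(\text{True}\mid\boldsymbol e)-\frac12$ is a positive multiple of $\Lambda(q_{\rm root}(\boldsymbol e))$. Its nodes have at most two parents, and its hidden nodes have at most $K'+1$ states.

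*Proof.* Give the evidence nodes uniform priors. For each $u$, create a hidden node whose states are the coordinates of $q_u$ and an extra state $\bot$. Its parents are the nodes created for the children of $u$, or $E$ if $u$ is the leaf of $E$.

Its CPT contains the coefficients that define $q_u$, multiplied by a small positive constant. The remaining probability goes to $\bot$, and a parent in state $\bot$ forces state $\bot$. The parents are independent given $\boldsymbol e$. By induction, the posterior of the states other than $\bot$ is therefore a fixed positive multiple of $q_u(\boldsymbol e)$.

Finally, add the hypothesis node as a child of the node created for the root. It is True with probability $\frac12+\kappa\Lambda_i$ given state $i$, and with probability $\frac12$ given $\bot$, for a small $\kappa>0$. ■

**Transformation for part 1:** Make the evidence nodes parentless and uniform. For every occurrence of a linear form $\sum_h\lambda_hy_h$ in Lemma 1.1, add an independent hidden copy of $\mathcal B$. A chain of deterministic nodes tests whether the copied evidence nodes agree with the real ones. Add a $\pm1$-valued node with mean $\lambda_h/2^{L+2}$ if the test succeeds and the copied hypothesis is $h$, and with mean 0 if the test fails.

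Multiply these nodes along deterministic chains to obtain the $C+1$ signed products. Select one product uniformly, using a chain whose $j$th node copies the $j$th product with probability $1/j$ and its predecessor otherwise. The last node is the new hypothesis node, with $+1$ read as True.

**Polynomial:** There are $(C+1)\Delta$ copies. Every further node has at most three parents and a CPT of polynomial size.

**Correctness:** The copies are independent given $\boldsymbol e$. The mean of the last node is therefore a positive multiple of $\Psi(y)$, which proves part 1.

For part 2, take a join tree of width at most $K$. Let $q_u$ list all monomials of degree $\Delta$ in the entries of the message of $u$. There are at most $(\Delta+1)^{K-1}$ of them. At an inner node, each is homogeneous of degree $\Delta$ in the message of each child, with non-negative coefficients. Also, $\Psi$ is a linear form in $q_{\rm root}$. Lemma 1.2 now gives part 2, since $\Delta=O(L^3)$.

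For part 3 we may take $K=3\cdot2^w$. In the merger of part 2, replace every hidden node by $O(2^w\log L)$ binary nodes, using the chain rule. The bits of a node and of its at most two parents form the bags of a tree decomposition. □

## Chapter 5. Products of rotations

### 5.1 Defining the problem

Fix $k\ge3$ and let $G=SO(k)$. For independent uniform $g_1,\dots,g_{2n}\in G$, put
$$s=(g_1\cdots g_n)_{11},\qquad t=(g_{n+1}\cdots g_{2n})_{11}.$$
Let $f(s,t)=1$ if $s>0$ and $t>0$, and $f(s,t)=-1$ otherwise.

A function $F$ on $G^{2n}$ is a **step function** if $G$ has a finite measurable partition such that $F$ is constant on every product of cells. Its **rank in coordinate $h$** is the dimension spanned by the functions of $g_h$ that arise from fixing all other coordinates.

We use the following standard facts about spherical harmonics [18, Chapters I and IX].

- The variables $s$ and $t$ are independent. Each has the distribution $\nu$ with density $c_k(1-s^2)^{(k-3)/2}$ on $[-1,1]$. Since $(1-|s|)^k\le(1-s^2)^{(k-3)/2}\le1$, we have $\frac12\le c_k\le k$. The density is thus at most $k$ everywhere and at least $2^{-k}$ on $[-\frac12,\frac12]$.
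- The spherical harmonics of degree $j$ form an irreducible unitary representation $\rho_j$ of $G$, of dimension
$$D_j=\binom{j+k-2}{k-2}+\binom{j+k-3}{k-2}.$$
This number increases with $j$, and $2j+1\le D_j\le(j+1)^k$.
- Let $Z_0,Z_1,\dots$ be the orthonormal polynomials of $\nu$, with positive leading coefficients. There are unit vectors $\zeta_j$ such that $Z_j(g_{11})=\sqrt{D_j}\,\langle\zeta_j,\rho_j(g)\zeta_j\rangle$.
- The entries of $\sqrt{D_j}\rho_j$ are orthonormal functions on $G$. By Bessel's inequality, every real $\varphi\in L^2(G)$ satisfies the following bound in the Hilbert–Schmidt norm:
$$\|\mathbb E[\varphi(g)\rho_j(g)]\|_{\rm HS}^2\le \mathbb E[\varphi^2]/D_j.\tag{5.1}$$

### 5.2 A rank bound

**Theorem 2.** Let $k\ge3$, $d\ge1$ and $r\ge2$ be integers, and let $n=72d^2+k+2$. Let $F:G^{2n}\to\mathbb R\setminus\{0\}$ be a step function of rank at most $r$ in every coordinate. If $\operatorname{sign}F=f(s,t)$ outside a set of measure at most $D_d^{-n}$, then $(2r)^8>D_d$.

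*Proof.* We first rescale $F$ so that it is not too small on average. We then show that its average given $s$ and $t$ is very close to a polynomial of low degree. Finally, we show that no such polynomial follows the signs of $f$ so closely.

**Lemma 2.1.** There is a function with the same sign as $F$ almost everywhere, of the form
$$\tilde F(g)=\langle\Theta,\;v_1(g_1)\otimes\dots\otimes v_{2n}(g_{2n})\rangle,$$
where $\Theta$ has Euclidean norm 1, every $v_h(g)\in\mathbb R^r$ is a unit vector, and $\mathbb E[v_hv_h^{\mathsf T}]=I/r$. In particular, $|\tilde F|\le1$ and $\mathbb E|\tilde F|\ge\mathbb E\tilde F^2=r^{-2n}$.

*Proof.* The function $F$ lies in the tensor product of its $2n$ coordinate spaces. It therefore has the displayed form, apart from the normalisations. Discard null cells and refine the partition until every cell has measure less than $1/r$. For each $h$, perturb the vectors of the cells so that any $r$ of them are linearly independent. A small perturbation preserves all signs, because $F$ takes finitely many values and none is zero.

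Fix $h$. Let $u_i$ be the vector of cell $i$, let $\mu_i$ be its measure, and put $\mu^*=\max_i\mu_i$. We minimise
$$\phi(A)=\sum_i\mu_i\log\|Au_i\|$$
over the matrices of determinant 1.

By compactness there is a $\beta>0$ such that, for every $j<r$, at most $j$ of the $u_i$ lie within distance $\beta$ of any subspace of dimension $j$. Let $\sigma_1\ge\dots\ge\sigma_r$ be the singular values of $A$. Considering the span of the last $r-j$ right singular vectors, we see that at most $r-j$ of the $u_i$ have $\|Au_i\|<\beta\sigma_j$. Hence
$$\phi(A)\ge\log(\beta\sigma_1)-\mu^*\sum_{j=1}^r\log(\sigma_1/\sigma_j)=\log\beta+(1-r\mu^*)\log\sigma_1 .$$
This tends to infinity with $\|A\|$, so a minimiser $A$ exists.

Put $v_h=Au_i/\|Au_i\|$ on cell $i$. Differentiating $\phi(e^{xX}A)$ at $x=0$ gives $\mathbb E\langle v_h,Xv_h\rangle=0$ for every symmetric $X$ of trace zero. Thus $\mathbb E[v_hv_h^{\mathsf T}]=I/r$.

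Do this for every $h$, absorb the inverse matrices into $\Theta$, and scale $\Theta$ to norm 1. These steps multiply each value of the function by a positive number. ■

**Lemma 2.2.** Let $p(s,t)=\mathbb E[\tilde F\mid s,t]$. There is a polynomial $P$ of degree at most $d$ in each variable such that $\mathbb E|p-P|\le2D_d^{-n/4}$.

*Proof.* The coefficients of $p$ in the basis $Z_i(s)Z_j(t)$ are $\hat p_{ij}=\mathbb E[\tilde FZ_i(s)Z_j(t)]$. Fix $i$ and $j$. For $1\le a\le r$, let $J_{h,a}=\mathbb E[v_h(g)_a\,\rho(g)]$, where $\rho=\rho_i$ for $h\le n$ and $\rho=\rho_j$ for $h>n$. Independence gives
$$\hat p_{ij}=\sqrt{D_iD_j}\sum_{a_1,\dots,a_{2n}}\Theta_{a_1\dots a_{2n}}\Big\langle\zeta_i,\prod_{h\le n}J_{h,a_h}\zeta_i\Big\rangle\Big\langle\zeta_j,\prod_{h>n}J_{h,a_h}\zeta_j\Big\rangle .$$
By (5.1), $\sum_a\|J_{h,a}\|_{\rm HS}^2$ is at most $1/D_i$ for $h\le n$ and at most $1/D_j$ for $h>n$. The Cauchy–Schwarz inequality gives
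$$|\hat p_{ij}|^2\le D_iD_j\prod_{h=1}^{2n}\sum_a\|J_{h,a}\|_{\rm HS}^2\le(D_iD_j)^{-(n-1)}.$$
Let $P$ consist of the terms with $i,j\le d$. Then
$$\mathbb E|p-P|^2\le D_d^{-(n-3)}\Big(\sum_{j\ge0}(2j+1)^{-2}\Big)^2\le4D_d^{-n/2}.$$
Taking square roots proves the lemma. ■

**Lemma 2.3.** Every real polynomial $P$ of degree at most $d$ in each variable satisfies
$$\mathbb E[(fP)_-]\ge4^{-(72d^2+k)}\,\mathbb E|P|.$$

*Proof.* We may assume that $P=\sum c_{ij}s^it^j$ with $\max|c_{ij}|=1$. Then $\mathbb E|P|\le(d+1)^2\le4^d$. We look for a scale at which one monomial dominates.

At a grid point $(u,v)\in\{0,\dots,4d+2\}^2$, give the pair $(i,j)$ the weight $|c_{ij}|128^{-iu-jv}$. The *leader* is the pair of largest weight, with ties broken by a fixed order. When $u$ increases, the leader can only be replaced by a pair with smaller $i$. It thus changes at most $d$ times in each row, and likewise in each column.

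Of the $(4d+1)^2$ interior points, at most $4d(4d+1)$ therefore have a neighbour with a different leader. Choose an interior point $(u,v)$ whose leader $(i,j)$ also leads at all four neighbours. Put $\sigma=128^{-u}$ and $\tau=128^{-v}$. Both lie in $[2^{-35d},2^{-7}]$.

Consider another pair $(i',j')$, and let $h=\max(|i-i'|,|j-j'|)$. Moving to a suitable neighbour multiplies the ratio of its weight to the leader's by $128^h$. That ratio is at most 1 at the neighbour, so it is at most $128^{-h}$ at $(u,v)$.

Now consider the four boxes given by $|s|\in[\sigma,2\sigma]$ and $|t|\in[\tau,2\tau]$. On them, the monomial $(i',j')$ is at most $4^h128^{-h}=32^{-h}$ times the leading one in absolute value. There are at most $8h$ pairs at distance $h$, and $\sum_{h\ge1}8h\,32^{-h}=256/961<1/2$. On all four boxes, $P$ thus has the sign of $c_{ij}s^it^j$, and
$$|P|\ge\tfrac12|c_{ij}|\sigma^i\tau^j\ge\tfrac12(\sigma\tau)^d.$$
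The last step compares the leader with a pair whose coefficient is $\pm1$.

A monomial is positive on an even number of the boxes, whereas $f$ is positive on exactly one. So $fP<0$ on some box. This box has probability at least $4^{-k}\sigma\tau$, which gives
$$\mathbb E[(fP)_-]\ge\tfrac12\,4^{-k}\,2^{-70d(d+1)}.$$
The lemma follows from $70d(d+1)+2d+1\le144d^2$. ■

Suppose now that $(2r)^8\le D_d$, and put $\eta=(2r)^{-2n}\ge D_d^{-n/4}$. Lemma 2.1 and the assumption on the signs give
$$\mathbb E|\tilde F|\ge4^n\eta,\qquad \mathbb E[(f\tilde F)_-]\le\eta .$$
Since $f$ depends only on $s$ and $t$, we have $\mathbb E[fp]=\mathbb E[f\tilde F]\ge(4^n-2)\eta$. Jensen's inequality gives $\mathbb E[(fp)_-]\le\eta$. The polynomial of Lemma 2.2 therefore satisfies
$$\mathbb E|P|\ge(4^n-4)\eta\ge\tfrac12\,4^n\eta,\qquad\mathbb E[(fP)_-]\le3\eta .$$
The second quantity divided by the first is at most $6\cdot4^{-n}=\frac38\,4^{-(72d^2+k)}$. This contradicts Lemma 2.3. □

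## Chapter 6. The width of a merger

### 6.1 Lower bounds

**Theorem 3.** There are constants $c>0$ and $N_0$ such that the following classifiers exist for all $N\ge N_0$. Each has at most $N$ evidence nodes, all binary, a hypothesis node with three classes $a,b,b'$, and description length $N^{O(1)}$.

1. For every integer $4\le S\le N^{1/44}$, there is an upside-down tree for which every merger for $a$ has message width at least $N^{cS}$. Its nodes have at most two parents and at most $S$ states. Its CPTs are strictly positive and come from a finite set that depends only on $S$.
2. For every integer $7\le w\le\frac1{44}\log N$, there is a network of treewidth at most $w$, binary except for $V_h$, for which every merger for $a$ has message width at least $N^{c2^w}$. Every merger with only binary nodes has treewidth at least $c\,2^w\log N-1$.

*Proof.*

**Transformation:** Put $k=S-1$ in part 1 and $k=2^{w-5}$ in part 2, so $3\le k\le N^{1/44}$. Let $R\in SO(k)$ act as $\frac15\begin{pmatrix}3&4\\-4&3\end{pmatrix}$ on the first two coordinates and as the identity on the others.

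A *switchboard* is the list of the $k-1$ matrices that swap adjacent coordinates, in their natural order, repeated $k-1$ times. By bubble sort, every permutation matrix is the product of a sublist of a switchboard.

Let $A_1,\dots,A_M$ consist of $m+1$ switchboards with one copy of $R$ between consecutive ones. We choose $m$ below. For $x\in\{0,1\}^M$, put
$$\Gamma(x)=A_1^{x_1}\cdots A_M^{x_M}.$$
The bits that belong to copies of $R$ are *data bits*, and the others are *control bits*. The evidence consists of two strings $x$ and $x'$, held by parentless nodes with uniform priors. There are $2M\le4k^2m$ evidence nodes.

**Lemma 3.1.** In both parts there is a network of the stated form, of size polynomial in $M$, in which $\Pr(a\mid\boldsymbol e)-\Pr(b\mid\boldsymbol e)$ is a positive multiple of $\Gamma(x)_{11}$ and $\Pr(a\mid\boldsymbol e)-\Pr(b'\mid\boldsymbol e)$ is a positive multiple of $\Gamma(x')_{11}$.

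*Proof.* We will build a subnetwork on $x$ that ends in a node $U$, together with a function $\alpha(U)\in(-1,1)$ whose mean given $x$ is a positive multiple of $\Gamma(x)_{11}$. A second copy on $x'$ gives $U'$ and $\alpha'$. The hypothesis node has parents $U$ and $U'$, and gives $a,b,b'$ the probabilities
$$\tfrac13+\tfrac{\alpha+\alpha'}9,\qquad\tfrac13+\tfrac{\alpha'-2\alpha}9,\qquad\tfrac13+\tfrac{\alpha-2\alpha'}9 .$$
The two differences are $\alpha/3$ and $\alpha'/3$, as required.

*Part 1.* Let $\mathbf 1$ denote an all-ones column, and let $\Pi=\mathbf 1\mathbf 1^{\mathsf T}/S$ have size $S\times S$. Let $Y=[\,I_k\mid-\mathbf 1\,]$, and let $Y^+$ consist of the first $k$ columns of $I_S-\Pi$. Then $Y\mathbf 1=0$, $\mathbf 1^{\mathsf T}Y^+=0$ and $YY^+=I_k$. For an orthogonal matrix $A$, put
$$\Phi(A)=\Pi+S^{-2}Y^+AY.$$
The rows of $Y^+$ have norm at most 1, and the columns of $Y$ have norm at most $\sqrt k$. Hence $\Phi(A)$ is strictly positive. Its rows sum to 1.

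Create a chain $U_0,\dots,U_M=U$. The node $U_0$ has prior $\mathbf 1^{\mathsf T}/S+S^{-2}e_1^{\mathsf T}Y$, where $e_1$ is the first unit vector. The node $U_j$ has parents $U_{j-1}$ and $x_j$, and transition matrix $\Phi(A_j^{x_j})$. By induction, the distribution of $U$ given $x$ is
$$\mathbf 1^{\mathsf T}/S+S^{-2(M+1)}e_1^{\mathsf T}\Gamma(x)Y.$$
We take $\alpha=[U=1]-1/S$.

*Part 2.* We maintain a register with a sign bit, an alive bit and an index in $\{1,\dots,k\}$. The index is stored in $w-5$ bits by a Gray code, so adjacent indices differ in one bit. The register starts alive, with sign $+1$ and index 1.

In step $j$, let $A=A_j^{x_j}$. A live register with index $i$ moves to index $i'$ with probability $|A_{ii'}|/2$, and its sign is then multiplied by that of $A_{ii'}$. With the remaining probability it dies and keeps its index. A dead register does not change. After $M$ steps, the mean of $\text{sign}\cdot[\text{alive with index }1]$ is $2^{-M}\Gamma(x)_{11}$. Let $U$ be True with probability $\frac12+\frac12\,\text{sign}\cdot[\text{alive with index }1]$, and take $\alpha=[U=\text{True}]-\frac12$.

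Each $A_j$ acts on two adjacent coordinates. Step $j$ can therefore change only one particular index bit, the sign bit and the alive bit. By the chain rule it needs three new binary nodes. These nodes, the old register and $x_j$ form a bag of size $3+(w-3)+1=w+1$. The bags form a path, which we end with a bag containing $U$ and the final register. The bag $\{U,U',V_h\}$ joins the two paths, so $TW\le w$. ■

**Lemma 3.2.** For $0<\varepsilon<\frac12$ there is a list $R_1,\dots,R_\ell$ of conjugates of $R$ by permutation matrices, with $\ell=O(k^4\log^4(k/\varepsilon))$, such that every $g\in SO(k)$ is within operator norm $\varepsilon$ of
$$\omega(y)=R_1^{y_1}\cdots R_\ell^{y_\ell}$$
for some $y\in\{0,1\}^\ell$.

*Proof.* We use the Solovay–Kitaev theorem [5]. If a fixed finite subset of $SU(2)$ is closed under inverses and generates a dense subgroup, then every element is within $\delta$ of a word of length $O(\log^4(1/\delta))$. The same holds for $SO(3)$ through its double cover by $SU(2)$.

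The conjugates of $R$ are the rotations by $\pm\arccos\frac35$ in the coordinate planes, and there are fewer than $k^2$ of them. This angle is an irrational multiple of $\pi$. The six conjugates on any three coordinates therefore generate a dense subgroup of $SO(3)$.

By Givens elimination, $g$ is a product of at most $k^2$ rotations in coordinate planes. Approximating each within $\varepsilon/k^2$ gives a word of length $O(k^2\log^4(k/\varepsilon))$. Repeat the list of all conjugates that many times. The result contains every such word as a sublist. ■

We now choose the parameters
$$d=\lceil N^{1/22}\rceil,\qquad n=72d^2+k+2,\qquad\varepsilon=\frac{D_d^{-n}}{4kn},\qquad m=96n^3\ell,$$
where $\ell$ comes from Lemma 3.2.

**Polynomial:** Since $k^2\le d$, we have $n=O(d^2)$ and $\log(k/\varepsilon)=O(nk\log d)=O(d^3)$. Hence $\ell=O(d^{14})$ and $m=O(d^{20})$. The number of evidence nodes is $O(d^{21})$, which is at most $N$ when $N_0$ is large enough.

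**Correctness:** Take any merger and any of its join trees, of width $W\ge2$. Move the threshold slightly so that no posterior equals it. The function
$$F_0(\boldsymbol e)={\Pr}'(\text{True},\boldsymbol e)-\theta\,{\Pr}'(\boldsymbol e)$$
is then nowhere zero. It is positive when $a$ wins and negative when $a$ loses.

For a node $u$ of the join tree, let $\boldsymbol E_u$ contain the evidence nodes whose designated leaf is in the subtree of $u$. A *piece* is a set $\boldsymbol E_u$, or a set $\boldsymbol E_u\setminus\boldsymbol E_v$ with $v$ below $u$.

**Lemma 3.3.** View $F_0$ as a matrix whose rows are the assignments to a piece and whose columns are the assignments to the other evidence nodes. This matrix has rank at most $W^2$.

*Proof.* Assign the factors to bags as in Chapter 3, and assign the extra factor $[\text{hypothesis}=\text{True}]-\theta$ to the root. Then $F_0$ is the sum, over all variables, of the product of the factors.

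Call a factor *inside* if its bag is in the subtree of $u$ and, for a piece of the second kind, not in that of $v$. A variable that occurs both in an inside factor and in another factor lies in the separator of $u$ or of $v$. Fix one of the at most $W^2$ joint states of these separators. The remaining sum is a function of the row times a function of the column. ■

**Lemma 3.4.** Let $\boldsymbol X\subseteq\boldsymbol E$ and $1\le z<|\boldsymbol X|$. Then $\boldsymbol E$ can be partitioned into fewer than $3|\boldsymbol X|/z$ pieces, each with at most $2z$ members of $\boldsymbol X$.

*Proof.* Call $u$ *heavy* if $|\boldsymbol E_u\cap\boldsymbol X|>z$. The root is heavy and the leaves are not. Let $q$ be the number of heavy nodes without a heavy child. For each of them, take $\boldsymbol E_u$ as a piece. It has more than $z$ and at most $2z$ members of $\boldsymbol X$.

Exactly $q-1$ nodes have two heavy children. The nodes with exactly one heavy child thus form at most $2q-1$ maximal paths. Each node on such a path contributes the evidence below its other child, if it has one, and this includes at most $z$ members of $\boldsymbol X$. Walk down each path, and close a piece as soon as it has more than $z$ members of $\boldsymbol X$ or the path ends.

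These pieces partition $\boldsymbol E$. Fewer than $|\boldsymbol X|/z$ of them have more than $z$ members of $\boldsymbol X$. There are at most $2q-1<2|\boldsymbol X|/z$ others. ■

Split the data bits of each of $x$ and $x'$ into $n$ consecutive intervals of length $\lambda=96n^2\ell$. Apply Lemma 3.4 to the set of all $2n\lambda$ data bits, with $z=\lambda/(8n)$. This gives fewer than $48n^2$ pieces, each with at most $\lambda/(4n)$ data bits.

We assign distinct pieces to the $2n$ intervals, one at a time. The pieces already assigned cover fewer than $\lambda/2$ bits of the current interval. Some unused piece therefore contains at least $\lambda/(96n^2)=\ell$ of its bits. Assign that piece, and call $\ell$ of these bits the *block* of the interval. Each assigned piece contains its own block and no bit of another block.

Set all data bits outside the blocks to 0. If the switchboards of one string produce the permutation matrices $P_0,\dots,P_m$, and its data bits are $\xi_1,\dots,\xi_m$, then
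$$\Gamma=\Big(\prod_{j=1}^mQ_jR^{\xi_j}Q_j^{-1}\Big)Q_{m+1},\qquad Q_j=P_0\cdots P_{j-1}.$$
The $Q_j$ can be any permutation matrices. Fix the control bits so that $Q_{m+1}=I$ and the $i$th bit of every block switches the matrix $R_i$ of Lemma 3.2. Writing $y^1,\dots,y^{2n}$ for the assignments to the blocks, we obtain
$$\Gamma(x)=\omega(y^1)\cdots\omega(y^n),\qquad\Gamma(x')=\omega(y^{n+1})\cdots\omega(y^{2n}).$$

For $g\in SO(k)$, let $y(g)$ be the lexicographically first string with $\|\omega(y(g))-g\|\le\varepsilon$. Define $F(g_1,\dots,g_{2n})$ as the value of $F_0$ when block $h$ is set to $y(g_h)$ for every $h$. This is a nowhere zero step function. By Lemma 3.3, its rank in every coordinate is at most $W^2$.

The values $\Gamma(x)_{11}$ and $\Gamma(x')_{11}$ differ by at most $n\varepsilon$ from the $s$ and $t$ of Chapter 5. By Lemma 3.1, $\operatorname{sign}F=f(s,t)$ unless $|s|\le n\varepsilon$ or $|t|\le n\varepsilon$. This exception has probability at most $4kn\varepsilon=D_d^{-n}$. Theorem 2 therefore gives
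$$W^{24}\ge(2W^2)^8>D_d\ge(d/k)^{k-2}\ge d^{k/6},$$
where the last step uses $k^2\le d$ and $k\ge3$.

Thus $W>N^{k/3168}$. Substituting $k=S-1$ and $k=2^{w-5}$ gives the two bounds on the message width. The bound on the treewidth follows from (3.1). □

### 6.2 An overview of complexities

Table 6.1 combines Theorems 1 and 3. The examples have $L=N^{O(1)}$, so their lower bounds can be expressed in $L$.

| Original network | Cost of the best merger | Worst case |
|---|---|---|
| Any | Description length | $L^{O(1)}$ |
| Message width at most $K$, for $4\le K\le L^\gamma$ | Message width | $L^{\Theta(K)}$ |
| Binary except for three classes, with $TW\le w$, for $7\le w\le\gamma\log L$ | Treewidth, using binary nodes | $\Theta(2^w\log L)$ |

*Table 6.1: The cost of merging for networks of description length at most $L$, for large $L$. Here $\gamma>0$ is an absolute constant.*

### 6.3 Discussion

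The two ends of the range of $S$ in Theorem 3 limit the approach of [17] in different ways.

For $S=4$, equation (3.1) shows that a merger with a bounded number of states needs treewidth $\Omega(\log N)$. Suppose that constraint propagation were extended to some fixed treewidth and some fixed number of states. Merging would still not turn these classifiers into valid inputs for it.

For $S=\lfloor N^{1/44}\rfloor$, Pearl's algorithm classifies in polynomial time, while every join tree of every merger has a message of length $2^{N^{\Omega(1)}}$. In a singly connected network, the nodes with their parents form the bags of a tree decomposition. Every singly connected merger thus has a CPT with $2^{N^{\Omega(1)}}$ entries.

No single split along the original order of the evidence explains these bounds. Split $x_1,\dots,x_M,x'_1,\dots,x'_M$ into a prefix and a suffix, say within $x$. For small $\delta>0$, the matrix $[\Gamma(x')_{11}>0]\,\Gamma(x)_{11}-\delta$ is positive exactly when $a$ wins, and it has rank at most $k+1$. The other splits are symmetric. The proof relies on one function having low rank on many pieces at once.

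Hidden nodes are essential. Suppose that $\mathcal B$ has none and has message width $K$. Raising every CPT entry to a power $q$ turns the root message into $(\Pr(h,\boldsymbol e)^q)_h$. For large $q$, the quantity $\Pr(a,\boldsymbol e)^q-\sum_{b\ne a}\Pr(b,\boldsymbol e)^q$ is positive when $a$ wins and negative when it loses. Lemma 1.2 then gives an upside-down tree with at most $K+1$ states per hidden node, although its numbers may be very long.

## Chapter 7. Conclusion

The classes of a Bayesian network classifier can always be merged within a Bayesian network of polynomial size. In the range of Table 6.1, however, the best binary merger of a network of treewidth $w$ has treewidth $\Theta(2^w\log L)$ in the worst case. An algorithm that relies on a simple graph to explain a target class should therefore keep the comparisons with the other classes as separate constraints.

These results concern exact representations of the merged classifier, and they do not by themselves bound the time needed to find one explanation. They are also asymptotic, and we have not optimised the constants. Our lower bound for upside-down trees needs four states, because Theorem 2 needs rotations in at least three dimensions. We leave the cost for hidden nodes with two or three states open.
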